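# LINEAR LAGRANGE MULTIPLIERS AT PARETO MAXIMA: AN EXACT CRITERION FOR CONCAVE PROGRAMS WITH FINITELY MANY CONSTRAINTS OR OBJECTIVES

Claude

*Autonomous unpublished manuscript*

A Pareto maximal solution of a concave vector program may have no linear Lagrange multiplier, even under Slater's condition. We determine exactly when it has one, provided that the constraint space or the objective space has finite dimension. The multipliers are linear operators, not necessarily nonnegative, applied to the constraints with slack variables. Two min–max separation theorems are proved in Section 1, and the criterion is derived from them in Section 2. No topology, interior point or constraint qualification is needed. Section 3 treats finite-dimensional componentwise orders, giving an equivalent condition with nonnegative matrices and, for analytic data on $R^d$, an explicit test.

## 0. INTRODUCTION

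The basic question of Lagrange duality in vector maximization is whether a Pareto maximal solution remains Pareto maximal when the constraints are replaced by a linear operator term in the objective. For one objective, concavity and Slater's condition suffice. For two objectives they do not, even with quadratic data.

Earlier work meets this difficulty in three ways. The first is to add hypotheses. Tran Quoc Chien [21], whose algebraic setting we adopt, obtains multipliers for proper maximal solutions and for strictly concave objectives. His theory includes the duals of Bitran [3] and of Podinovskij, Nogin [15]. See also Tanino, Sawaragi [19] and, for linear programs, Isermann [12] and Boţ, Grad, Wanka [5]. The second way is to work with weak maximality (see [7], [11]). The third is to change the dual objects, using lexicographic constructions (Martínez-Legaz [13], see also [6]) or convex processes (García-Castaño, Melguizo-Padial [8], [9]). The stability condition of conjugate duality [20] amounts to the existence of a linear multiplier, so it does not decide the question. I know of no earlier theorem that identifies all the obstructions.

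We introduce the *defect* of a Pareto maximal solution, which is the least number of aggregated constraints that must be left outside the Lagrangian. It is zero exactly when a multiplier exists. In Section 2 we compute it in two cases.

* With finitely many constraints and an arbitrary ordered objective space, the only obstruction is a subspace of small codimension on which a cone attached to the program induces a total order (Theorem 2.1).
* With finitely many objectives and an arbitrary constraint space, a multiplier exists if and only if at least $j$ independent weights on the objectives are available at the $j$-th step of facial reduction, up to its completion (Theorem 2.2).

In Section 3 the criterion takes a Kuhn–Tucker form. For rational concave polynomials of bounded degree it can be checked at a rational point in polynomial time.

Several ideas are borrowed. Reducing sequences come from the facial reduction of Borwein, Wolkowicz [4], and their least length is a version of Sturm's singularity degree [18]. Archimedean classes of totally ordered spaces are used as in Hausner, Wendel [10]. The formulas are modelled on the transversal theorems of Rado [16] and Ore [14]. Multipliers that need not be nonnegative occur already in [12].

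The case in which both spaces have infinite dimension is not settled here. If the multiplier itself must be nonnegative, as in [21], our criterion is necessary but not sufficient (Example 3.2).

## 1. NOTATIONS AND SEPARATION THEOREMS

All vector spaces are real, and $W^*$ is the algebraic dual of $W$. We write $\operatorname{cor}A$ for the core of a set $A$ and $\operatorname{icr}A$ for its intrinsic core. The set $\operatorname{lin}A$ consists of $A$ and the endpoints $x$ of segments $[y,x)\subset A$. Elementary facts on convex sets in finite dimension are taken from [17].

A set $S\subset W$ is a *blunt cone* if
$$S+S\subset S,\qquad tS\subset S\quad(t>0),\qquad 0\notin S .$$
Put $\pm S=S\cup(-S)$. For a subspace $Y\subset W$ define
$$\operatorname{def}(S,Y)=\min\{\operatorname{codim}(N+Y)\mid N\text{ is a subspace},\ N\cap S=\emptyset\}\in\{0,1,\dots,\infty\}.$$
Thus $\operatorname{def}(S,Y)=0$ means that some complement of $Y$ misses $S$.

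For a sequence $f=(f_1,\dots,f_j)$ in $W^*$ let
$$S_0(f)=S,\qquad S_i(f)=S\cap\ker f_1\cap\dots\cap\ker f_i .$$
The sequence is *reducing* if each $f_i$ is nonnegative on $S_{i-1}(f)$. It is *complete* if moreover $S_j(f)=\emptyset$. Zero terms may be inserted in a reducing sequence. If $f,g$ are reducing and of equal length, induction shows that $f+g$ is reducing and
$$S_i(f+g)=S_i(f)\cap S_i(g).\tag{1.1}$$

Let $s$ be the least length of a complete sequence, with $s=\infty$ if there is none. Put $r_0=0$ and
$$R_j=\operatorname{span}\{f_j|_Y\mid (f_1,\dots,f_j)\text{ is reducing}\},\qquad r_j=\dim R_j .$$
Inserting an initial zero shows that $R_j\subset R_{j+1}$.

**Theorem 1.1.** If $S$ is a blunt cone and $\dim Y<\infty$, then
$$\operatorname{def}(S,Y)=\sup\{j-r_j\mid j\text{ an integer},\ 0\le j\le s\}.$$

*Proof.* Let $N$ miss $S$, with $\operatorname{codim}(N+Y)=k<\infty$. Then $W/N$ has finite dimension. Suppose that a reducing sequence $f_1,\dots,f_i$ vanishing on $N$ has been chosen, with common kernel $N_i$ (where $N_0=W$). If $S\cap N_i\ne\emptyset$, its image in $N_i/N$ is a nonempty blunt cone, so some nonzero functional is nonnegative on it. Extend this functional to $f_{i+1}\in W^*$.

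The process ends with a complete sequence of linearly independent functionals vanishing on $N$. Hence $s<\infty$. For $j\le s$, the combinations of $f_1,\dots,f_j$ that vanish on $Y$ form a space of dimension at most $k$. Therefore $r_j\ge j-k$. This proves the inequality $\ge$, and shows that both sides are infinite when $s=\infty$.

Now let $s<\infty$, and let $k$ be the right-hand side. For $j=1,\dots,s$ choose a reducing sequence $g^j$ of length $s$, with $j$-th term $h_j$. Whenever possible, choose it so that $h_j|_Y$ lies outside the span of the preceding $h_i|_Y$. If $j$ is the last index at which this is impossible, or $j=0$ if there is no such index, then
$$\operatorname{rank}(h_1|_Y,\dots,h_s|_Y)\ge r_j+s-j\ge s-k .$$

Let $f$ be the sum of all the $g^j$ and of one complete sequence of length $s$. By (1.1), $f$ is complete, and $h_j$ is nonnegative on $S_{j-1}(f)$ and zero on $S_j(f)$. Consequently $(f_j+th_j)_{j\le s}$ is reducing for each $t\ge0$, with the same sets $S_j(f)$. For large $t$ its restrictions to $Y$ have rank at least $s-k$. Its common kernel $N$ then misses $S$ and satisfies $\operatorname{codim}(N+Y)\le k$. □

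When $Y$ has infinite dimension, a complement of $Y$ may miss $S$ although no complete sequence exists. We therefore need a different description of the obstructions.

A subspace $T$ is *total over* a subspace $Y'$ if
$$T\setminus Y'\subset\pm S .$$
Suppose that this holds, that $Y\subset Y'$, and that $T,Y'$ have finite codimension. A subspace $N$ missing $S$ satisfies $N\cap T\subset Y'$, so $\dim\big((N+Y')/Y'\big)\le\operatorname{codim}T$. Hence
$$\operatorname{def}(S,Y)\ge\operatorname{codim}Y'-\operatorname{codim}T.\tag{1.2}$$
We call $Y'$ *critical* if equality holds for some $T$ total over $Y'$.

**Lemma 1.1.** If $\dim W<\infty$, there is a critical subspace containing all the others.

*Proof.* Put $W_0=W$. As long as $S\cap W_{j-1}\neq\emptyset$, let $W_j$ be the lineality space of its closure, and choose $a_j\in\operatorname{icr}(S\cap W_{j-1})$. Then $a_j+W_j\subset S$, so $a_j\in W_{j-1}\setminus W_j$. The process stops at some $W_p$ missing $S$. The subspace
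$$T_j=\operatorname{span}(a_1,\dots,a_j)+W_j$$
has codimension $\operatorname{codim}W_j-j$. It is total over $W_j$, because every vector of $T_j\setminus W_j$ is a nonzero multiple of an element of some $a_i+W_i$.

The functionals nonnegative on $S\cap W_{j-1}$ form a cone that spans the annihilator of $W_j$. A functional in its intrinsic core has the zero set $S\cap W_j$ in $S\cap W_{j-1}$. Thus $s\le p$ and
$$r_j\ge\operatorname{codim}W_j-\operatorname{codim}(Y+W_j)\qquad(j\le p).$$
Theorem 1.1 and (1.2) now give, for every subspace $Y$,
$$\operatorname{def}(S,Y)=\max_{0\le j\le p}\big[\operatorname{codim}(Y+W_j)-\operatorname{codim}T_j\big].\tag{1.3}$$
In particular, critical subspaces exist.

Let $Y'$ be critical for $Y$. Applying (1.2) and (1.3) to $Y'$, we find $j$ such that
$$\operatorname{codim}(Y'+W_j)-\operatorname{codim}T_j=\operatorname{def}(S,Y')\ge\operatorname{def}(S,Y)\ge\operatorname{codim}(Y+W_j)-\operatorname{codim}T_j .$$
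Since $Y\subset Y'$, equality holds throughout. So $Y+W_j$ is critical and contains $Y'$. The subspaces $Y+W_j$ form a chain, and its largest critical member is the required subspace. □

Two observations on total orders will be used. For a subspace $T$ put $T^\circ=\operatorname{span}(T\setminus\pm S)$, so that $T$ is total over $Y'$ exactly when $T^\circ\subset Y'$. Then
$$a+T^\circ\subset S\qquad\text{for all }a\in(S\cap T)\setminus T^\circ.\tag{1.4}$$
Indeed, let $v\in T\setminus\pm S$. We have $a+v\notin T^\circ$, so $a+v\in\pm S$, and $a+v\in-S$ would give $-v\in S$. Thus $a+v\in(S\cap T)\setminus T^\circ$, and (1.4) follows by repetition. In particular, $(S\cap T)\setminus T^\circ$ defines a total order on $T/T^\circ$.

Next, let a vector space be a disjoint union
$$\Lambda=\Pi\cup V\cup(-\Pi),\tag{1.5}$$
where $V$ is a subspace, $\Pi$ is a blunt cone and $\Pi+V\subset\Pi$. For $x\in\Pi$ write $v\ll x$ if $x+Rv\subset\Pi$. Such vectors $v$ form a subspace that contains $V$ but not $x$. For $x,x'\in\Pi$,
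$$\text{either } x\ll x',\quad\text{or}\quad x'=\tau x+v\ \text{ with }\tau\ge0,\ v\ll x.\tag{1.6}$$
To see this, take $\tau=\sup\{t\mid x'-tx\in\Pi\}$; the first case is $\tau=\infty$. When $0<\tau<\infty$, the two vectors belong to the same *Archimedean class*. The classes are totally ordered by $\ll$. If $v\ll x$ and $x'\ll x$ fails, then $v\ll x'$.

The next lemma allows us to pass to infinite dimension. Its solution sets need be neither closed nor bounded, so the usual compactness argument does not apply.

**Lemma 1.2.** Let $\Lambda$ be as in (1.5), let $\dim M<\infty$, and let $S\subset\Lambda\oplus M$ be a blunt cone. For a subspace $B\subset\Lambda$, let $\Sigma(B)$ be the set of linear maps $\sigma:B\to M$ such that
$$\sigma=0\ \text{ on }B\cap V,\qquad x+\sigma x\in S\ \text{ for }x\in B\cap\Pi .$$
If $\Sigma(B)\ne\emptyset$ whenever $\dim B<\infty$, then $\Sigma(\Lambda)\ne\emptyset$.

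*Proof.* All subspaces $B,B',\dots$ below have finite dimension. The sets $\Sigma(B)$ are convex and have nonempty intrinsic cores.

*Step 1: stable affine hulls.* The affine hulls of $\Sigma(B')|_B$ decrease as $B'\supset B$ increases. They therefore stabilize at a nonempty affine space $\mathcal A(B)$. We call $B'$ *large for* $B$ once this space is reached. Taking $B'$ large for two subspaces $B_1\subset B_2$, we get $\mathcal A(B_2)|_{B_1}=\mathcal A(B_1)$.

Every $\alpha\in\mathcal A(B_0)$ extends to a linear map $\sigma:\Lambda\to M$ such that
$$\sigma|_B\in\mathcal A(B)\qquad\text{for all }B.\tag{1.7}$$
Indeed, regard maps $B\to M$ as functionals on $B\otimes M^*$. Let $\Theta_B$ be the subspace on which all members of $\mathcal A(B)$ agree. Their common values on $\Theta_B$ determine $\mathcal A(B)$. Since the restriction maps are onto, $\Theta_{B_1}=\Theta_{B_2}\cap(B_1\otimes M^*)$ for $B_1\subset B_2$. The common values thus define a linear functional on $\bigcup_B\Theta_B$, which agrees with $\alpha$ on the intersection of their domains. A common linear extension to $\Lambda\otimes M^*$ gives $\sigma$.

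For $x\in\Lambda$ define a subspace of $M$ by
$$\Delta(x)=\{\alpha x-\alpha'x\mid\alpha,\alpha'\in\mathcal A(B)\},$$
where $B$ is any subspace containing $x$. We have $\Delta(x+x')\subset\Delta(x)+\Delta(x')$, $\Delta(tx)=\Delta(x)$ for $t\ne0$, and $\Delta(x)=\{0\}$ for $x\in V$.

*Step 2: absorption.* Let $\sigma\in\operatorname{icr}\Sigma(B)$, $x\in B\cap\Pi$, $v\in B$ and $v\ll x$. We claim that
$$x+\sigma x+\Delta(v)\subset S.\tag{1.8}$$
Each $u\in\Delta(v)$ equals $\theta v$ for some $\theta$ parallel to the affine hull of $\Sigma(B)$. Choose $\varepsilon>0$ with $\sigma\pm\varepsilon\theta\in\Sigma(B)$. The two vectors
$$(x\pm v/\varepsilon)+(\sigma\pm\varepsilon\theta)(x\pm v/\varepsilon),$$
with matching signs, belong to $S$. Their mean is $x+\sigma x+u$.

*Step 3: monotonicity.* We show that $v\ll x$ implies $\Delta(v)\subset\Delta(x)$. Take $B\ni v$ large for $Rx$, and take $\sigma\in\operatorname{icr}\Sigma(B)$. Choose $\varphi\in B^*$ with $\varphi(x)=1$ that vanishes on all $w\in B$ with $w\ll x$.

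For $u\in\Delta(v)$ the map $\sigma+\varphi(\cdot)u$ belongs to $\Sigma(B)$. In fact it agrees with $\sigma$ at every $w\ll x$, while every other $w\in B\cap\Pi$ satisfies $v\ll w$, so that (1.8) applies. Comparing the values of the two maps at $x$ gives $u\in\Delta(x)$.

It follows that $\Delta$ is constant on each Archimedean class and nondecreasing from class to class. Let $\Delta^-(x)$ be the largest of the spaces $\Delta(v)$ with $v\ll x$. Call the class of $x$ a *jump* if $\Delta^-(x)\neq\Delta(x)$. There are at most $\dim M$ jumps.

*Step 4: construction.* Choose representatives $x_i$ of the jumps, and vectors $v_i\ll x_i$ with $\Delta(v_i)=\Delta^-(x_i)$. Let $B_0$ be the span of all these vectors, let $B$ be large for $B_0$, and take $\sigma_0\in\operatorname{icr}\Sigma(B)$. Extend $\sigma_0|_{B_0}$ to a map $\sigma$ satisfying (1.7). This map vanishes on $V$. It remains to prove $x+\sigma x\in S$ for $x\in\Pi$.

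If the class of $x$ is not a jump, choose $v\ll x$ with $\Delta(v)=\Delta(x)$. Take $B'\ni v$ large for $Rx$ and $\sigma'\in\operatorname{icr}\Sigma(B')$. Then $\sigma x-\sigma'x\in\Delta(v)$, and (1.8) gives the assertion.

Otherwise we may rescale so that $x=x_i+v$ with $v\ll x_i$. Take $B'\supset B$ large for $Rv$ and $\sigma'\in\Sigma(B')$. Then
$$u=\sigma v-\sigma'v\in\Delta(v)\subset\Delta(v_i).$$
For small $\varepsilon>0$ we can write $\sigma_0=(1-\varepsilon)\sigma_1+\varepsilon\sigma'|_B$ with $\sigma_1\in\operatorname{icr}\Sigma(B)$. Hence
$$x+\sigma x=(1-\varepsilon)\Big[x_i+\sigma_1x_i+\frac{u}{1-\varepsilon}\Big]+\big[(\varepsilon x_i+v)+\sigma'(\varepsilon x_i+v)\big].$$
The first bracket is in $S$ by (1.8). The second is in $S$ because $\varepsilon x_i+v\in\Pi$. □

**Theorem 1.2.** Let $S$ be a blunt cone in an arbitrary vector space $W$, and let $Y$ be a subspace of finite codimension. Then
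$$\operatorname{def}(S,Y)=\max\,(\operatorname{codim}Y'-\operatorname{codim}T),$$
where $Y'$ runs over the subspaces containing $Y$, and $T$ over the subspaces of finite codimension that are total over $Y'$.

*Proof.* Put $\delta=\operatorname{def}(S,Y)$. By (1.2), we need only find one pair giving equality. Choose $N$ missing $S$ with $\operatorname{codim}(N+Y)=\delta$ and $N\cap Y=\{0\}$. Let $\mathcal E$ be the directed family of finite-dimensional subspaces $E\supset N$ with $E+Y=W$.

*Choice of $Y'$.* For $E\in\mathcal E$ we have $E/(E\cap Y)\cong W/Y$, and $\operatorname{def}(S\cap E,Y\cap E)$, computed in $E$, equals $\delta$. Say that $Y'\supset Y$ is *$E$-critical* if $Y'\cap E$ is critical in $E$. By Lemma 1.1 there is a largest $E$-critical subspace.

If $E\subset E'$, every $E'$-critical subspace is $E$-critical: intersect the corresponding total subspace with $E$ and use (1.2). The largest $E$-critical subspaces therefore decrease with $E$. They all contain $Y$, so they stabilize. We obtain one subspace $Y'$ that is $E$-critical for every $E$. With $q=\operatorname{codim}Y'-\delta$, each $E$ has a subspace $T_E$ of codimension $q$ that is total over $Y'$.

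*The subspaces $T_E$ as graphs.* Since $\dim\big((N+Y')/Y'\big)\ge q$, there is $M\subset N$ with $\dim M=q$ and $M\cap Y'=\{0\}$. As $M$ misses $\pm S$, we have $M\cap T_E=\{0\}$, and so $E=T_E\oplus M$. Choose a complement $\Lambda\supset Y'$ of $M$ in $W$. Then $T_E$ is the graph of a linear map $\sigma_E:E\cap\Lambda\to M$. This map vanishes on $V_E=T_E^\circ\subset Y'$.

Let $\hat S$ be the projection of $S$ to $\Lambda$ along $M$. It is a blunt cone. Every vector of $(E\cap\Lambda)\setminus V_E$ lies in $\pm\hat S$, and by (1.4),
$$x+\sigma_Ex\in S,\quad x+V_E\subset\hat S\qquad\text{for }x\in(E\cap\hat S)\setminus V_E.\tag{1.9}$$

*A common order.* Fix a finite-dimensional $B\subset\Lambda$. The spaces $V_E\cap B$, for $E\supset B$, form a chain. Otherwise there would be vectors $x\in V_E\setminus V_{E'}$ and $x'\in V_{E'}\setminus V_E$ in $B$, and after changes of sign both would lie in $\hat S$. By (1.9), both $x-x'$ and $x'-x$ would lie in $\hat S$, which is impossible. Thus $V_E\cap B$ takes only finitely many values.

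Take an ultrafilter on $\mathcal E$ containing all the sets $\{E\mid E\supset E_0\}$. Put
$$V=\{x\in\Lambda\mid x\in V_E\text{ for almost all }E\},\qquad\Pi=\hat S\setminus V.$$
For each $B$ we have $V\cap B=V_E\cap B$ for almost all $E$. Hence $V$ is a subspace of $Y'$, the decomposition (1.5) holds, and $\sigma_E|_B\in\Sigma(B)$ for almost all $E$.

Lemma 1.2 gives $\sigma\in\Sigma(\Lambda)$. Its graph $T$ has codimension $q$ and is total over $Y'$. □

From now on $X,Y,Z$ are vector spaces. The space $Y$ is ordered by a convex cone $Y_+\neq\{0\}$ with $Y_+\cap(-Y_+)=\{0\}$. We say that $y'$ *dominates* $y$ if $y'-y\in Y_+\setminus\{0\}$. The convex cone $Z_+\subset Z$ contains $0$ and is otherwise arbitrary, so equality constraints are allowed. Let $D\subset X$ be convex, and let $F:D\to Y$ and $G:D\to Z$ be concave with respect to these cones. We consider the program
$$F(x)\to\max,\qquad x\in D,\quad G(x)\in Z_+ .\tag{P}$$
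Throughout, $x^*$ is a *Pareto maximal solution*. This means that $x^*$ is feasible and that no value of $F$ at a feasible point dominates $y^*=F(x^*)$.

## 2. DUALITY

For a linear operator $L:Z\to Y$, let $v(L)$ be the set of points of $Y$ that are dominated by none of the vectors
$$F(x)+L(G(x)-z),\qquad x\in D,\ z\in Z_+ .\tag{2.1}$$
The dual program is
$$\bigcup_L v(L)\to\min.\tag{D}$$
If $L(Z_+)\subset Y_+$, the slack variable $z$ can be omitted, and $v(L)$ is the dual value set of [21].

Taking $z=G(x)$ proves weak duality: no value of $F$ at a feasible point dominates a point of $v(L)$. We call $L$ a *multiplier at* $x^*$ if $y^*\in v(L)$. By weak duality, a multiplier exists exactly when $y^*$ is a Pareto minimal value of (D).

The *defect* $\delta(x^*)$ is the least codimension of a subspace $Z_0\subset Z$ such that, for some $L$, none of the vectors (2.1) with $G(x)-z\in Z_0$ dominates $y^*$. Thus $\delta(x^*)=0$ exactly when there is a multiplier. Put
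$$S=\{t\,(y^*-F(x)+c,\ z-G(x))\mid t>0,\ x\in D,\ c\in Y_+\setminus\{0\},\ z\in Z_+\}.\tag{2.2}$$

**Lemma 2.1.** The set $S$ is a blunt cone in $Y\times Z$, and $\delta(x^*)=\operatorname{def}(S,Y\times\{0\})$.

*Proof.* The set is convex because $F,G$ are concave and $Y_+$ is pointed. The condition $0\notin S$ is the Pareto maximality of $x^*$.

Consider the subspace $N=\{(-Lu,u)\mid u\in Z_0\}$. A vector in (2.2) belongs to $N$ exactly when
$$G(x)-z\in Z_0,\qquad F(x)+L(G(x)-z)=y^*+c .$$
Moreover $N+(Y\times\{0\})=Y\times Z_0$. Finally, every subspace of $Y\times Z$ contains a subspace of this form with the same projection to $Z$. □

Theorems 1.2 and 1.1 now give the two main results directly.

**Theorem 2.1.** (Duality principle for finitely many constraints.) Let $\dim Z<\infty$, with $X$ and $Y$ arbitrary. Then
$$\delta(x^*)=\max\,(\operatorname{codim}U-\operatorname{codim}T),$$
where $U\subset Z$ and $T\subset Y\times Z$ run over the subspaces of finite codimension such that
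$$(y,z)\in T,\ z\notin U\quad\Longrightarrow\quad(y,z)\in\pm S.\tag{2.3}$$
In particular, exactly one of the following holds:

(a) there is a multiplier at $x^*$;

(b) there are subspaces $T,U$ satisfying (2.3) with $\operatorname{codim}T<\operatorname{codim}U$.

**Theorem 2.2.** (Duality principle for finitely many objectives.) Let $\dim Y<\infty$, with $X$ and $Z$ arbitrary. Let $s$ be the least length of a complete sequence for the cone (2.2). Let $r_j$ be the dimension of the span of the weights $\eta\in Y^*$ for which some $(\eta,\xi)\in Y^*\times Z^*$ is the $j$-th term of a reducing sequence. Then, with $r_0=0$,
$$\delta(x^*)=\sup_{0\le j\le s}(j-r_j).$$
In particular, there is a multiplier at $x^*$ if and only if $s<\infty$ and
$$r_1\ge1,\quad r_2\ge2,\quad\dots,\quad r_s\ge s.\tag{2.4}$$

We give two applications of Theorem 2.1. The first makes no assumption of properness.

**Corollary 2.1.** Let $\dim Z=m<\infty$. Suppose that $q$ linearly independent pairs $(\eta,\xi)$ of nonnegative functionals satisfy
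$$\langle\eta,F(x)\rangle+\langle\xi,G(x)\rangle\le\langle\eta,y^*\rangle\qquad\forall x\in D.$$
Then $\delta(x^*)\le\max(0,m+1-q)$. So a multiplier exists if $q>m$.

*Proof.* Suppose $\delta(x^*)\ge1$, and take $T,U$ attaining the maximum. Then $T\not\subset Y\times U$.

The given pairs are nonnegative on $S$. If two of them, $f$ and $g$, were independent on $T$, the set $\{w\in T\mid f(w)>0>g(w)\}$ would have nonempty core in $T$. It would then contain a vector outside $Y\times U$, contrary to (2.3). Hence the restrictions to $T$ have rank at most one, and
$$q\le\operatorname{codim}T+1\le m-\delta(x^*)+1 .\qquad\square$$

Let $Q$ be the union of the sets $F(x)-Y_+$ over feasible $x$, and let $K=R_+(Q-y^*)$. As in [21], $x^*$ is *Borwein maximal* if $\operatorname{lin}K\cap Y_+=\{0\}$. In [21] such solutions are reduced to proper ones by an interiority assumption on the dual cone. For the dual (D) with finitely many constraints, this assumption is not needed.

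**Corollary 2.2.** Let $\dim Z<\infty$ and $G(\bar x)\in\operatorname{cor}Z_+$ for some $\bar x\in D$. Then every Borwein maximal solution has a multiplier.

*Proof.* Suppose that (b) holds. We first find $a\in S$ and $c\in Y_+\setminus\{0\}$ such that
$$a-t(c,0)\in S\qquad\forall t\ge0.\tag{2.5}$$

If $\dim T/T^\circ\ge2$, then (1.6) gives $a,b\in S$ with $a+Rb\subset S$. By (2.2) we can write $b=b'+(c,0)$ with $b'\in S$ and $c\in Y_+\setminus\{0\}$. Adding $tb'$ to $a-tb$ gives (2.5).

If $\dim T/T^\circ\le1$, then $\operatorname{codim}T^\circ\le\operatorname{codim}U$. Hence $T^\circ=Y\times U\ne T$, and (2.5) follows from (1.4).

By Slater's condition $S$ projects onto $Z$. After adding an element of $S$ to $a$, we may therefore assume $a=(y_0,0)$. Then (2.5) gives $tc-y_0\in K$ for all $t\ge0$. So $c\in\operatorname{lin}K$, and $x^*$ is not Borwein maximal. □

**Remark 2.1.** The theorems also cover conjugate duality in the sense of [20]. For a jointly concave perturbation $\Phi(x,u)$, take $F=\Phi$, $G(x,u)=u$ and $Z_+=\{0\}$. Up to sign, the multipliers are then the Pareto supergradients of the perturbation map at $(0,y^*)$.

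**Remark 2.2.** The order on $T/T^\circ$ in Theorem 2.1 can have infinitely many Archimedean classes. Let $Y=\ell^\infty$ and $Z=R$, with the usual orders, and put $l=(1,2,3,\dots)$. Let $D$ consist of the pairs $(y,z)$ for which $y+zl$ is lexicographically nonpositive, and put $F(y,z)=y$, $G(y,z)=z$. Slater's condition holds, and the origin is Pareto maximal. Every $(y,z)$ with $y+zl$ lexicographically positive lies in $S$. Since $l\notin Y$, condition (2.3) holds with $T=Y\times Z$ and $U=\{0\}$. Thus there is no multiplier.

## 3. KUHN–TUCKER–LAGRANGE CONDITIONS

In this section $Y=R^n$ and $Z=R^m$ carry the componentwise orders. We first show that nonnegativity is recovered if the objectives also receive a matrix of weights.

**Theorem 3.1.** Condition (2.4) holds if and only if there are a nonsingular nonnegative $n\times n$ matrix $A$ and a nonnegative $n\times m$ matrix $B$ such that $BG(x^*)=0$ and $x^*$ is Pareto maximal for $AF+BG$ on $D$.

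*Proof.* Given $A$ and $B$, put $L=A^{-1}B$. If a vector (2.1) equals $y^*+c$ with $c\in Y_+\setminus\{0\}$, then $AF(x)+BG(x)=Ay^*+Ac+Bz$ dominates $Ay^*$. This is excluded, so $L$ is a multiplier.

Conversely, let $L$ be a multiplier. The set $\Gamma=\{y+Lz\mid(y,z)\in S\}$ is a blunt cone containing $Y_+\setminus\{0\}$. As in the proof of Theorem 1.1, it has a complete sequence of independent functionals $\eta_1,\eta_2,\dots$. Let $p$ be the least index for which the matrix $H$ with rows $\eta_1,\dots,\eta_p$ has no zero column. All columns of $H$ are lexicographically positive, and some column $He_i$ vanishes except in its last entry.

If $w=y^*-F(x)-L(G(x)-z)$ with $x\in D$ and $z\in Z_+$, then $w+\varepsilon e_i\in\Gamma$ for every $\varepsilon>0$. Therefore
$$Hw\text{ is lexicographically nonnegative.}\tag{3.1}$$
Taking $x=x^*$ and $z-G(x^*)$ a unit vector, we see that the columns of $HL$ are lexicographically nonnegative.

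Add to each row of $H$, successively, a large multiple of the preceding row. This preserves (3.1), makes $H$ and $HL$ nonnegative, and makes $\eta_p$ strictly positive. Complete the rows of $H$ to a basis by $b_{p+1},\dots,b_n$. For small $\varepsilon>0$, the matrix $A$ with rows
$$\eta_1,\ \dots,\ \eta_{p-1},\quad\eta_p-\varepsilon\sum_{j>p}b_j,\quad\eta_p+\varepsilon b_{p+1},\ \dots,\ \eta_p+\varepsilon b_n$$
is nonnegative and nonsingular. Let the $j$-th row of $B$ be $\eta_{\min(j,p)}L$.

Suppose that $AF(x)+BG(x)$ dominates $Ay^*$. Averaging the coordinates $p,\dots,n$ of the difference shows that $H(F(x)+LG(x)-y^*)$ is nonnegative and nonzero. This contradicts (3.1). So $Ay^*$ is not dominated, and the choice $x=x^*$ gives $BG(x^*)=0$. □

Now let $D=R^d$, and let all components of $F$ and $G$ be concave and real analytic. Denote the objectives and the constraints active at $x^*$ by $h_a$, $a\in J$. Let $O\subset J$ be the set of indices of the objectives. Put
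$$g_a=\nabla h_a(x^*),\qquad E_a=\{v\mid h_a(x^*+v)=h_a(x^*)+\langle g_a,v\rangle\}.$$
The set $E_a$ is convex by concavity. By analyticity it contains the line $Rv$ whenever it contains $v$. Hence it is a subspace.

Starting with $J_0=\emptyset$ and $X_0=R^d$, define
$$C_j=\Big\{\lambda\in R^J\ \Big|\ \lambda_a\ge0\text{ for }a\notin J_{j-1},\ \ \sum_a\lambda_ag_a=0\text{ on }X_{j-1}\Big\},$$
$$J_j=J_{j-1}\cup\{a\mid\lambda_a>0\text{ for some }\lambda\in C_j\},\qquad X_j=\bigcap_{a\in J_j}E_a .$$
Related constructions are used to test optimality without constraint qualifications (see [1], [2]). For $J'\subset J$, let $\operatorname{rk}_j(J')$ be the rank of the restrictions of the $g_a$, $a\in J'$, to $X_{j-1}$.

**Theorem 3.2.** (Kuhn–Tucker–Lagrange condition for analytic programs.) Under these assumptions, $s$ is the first index with $O\subset J_s$. We have $s\le n+m$ and
$$r_j=|J_j\cap O|-\operatorname{rk}_j(J_j)+\operatorname{rk}_j(J_j\setminus O)\qquad(1\le j\le s).\tag{3.2}$$
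Thus there is a multiplier at $x^*$ exactly when the number (3.2) is at least $j$ for every $j\le s$.

*Proof.* Let $S^j$ consist of the vectors (2.2) for which $x\in x^*+X_j$ and the coordinates of $(c,z)$ indexed by $J_j$ vanish. Then $S^0=S$, and $S^j$ is empty exactly when $O\subset J_j$.

Suppose that $S^{j-1}\ne\emptyset$. A vector $\lambda=(\eta,\xi)$ is nonnegative on $S^{j-1}$ exactly when its coordinates outside $J_{j-1}$ are nonnegative and
$$\langle\eta,F(x)-y^*\rangle+\langle\xi,G(x)\rangle\le0\qquad\forall x\in x^*+X_{j-1}.$$
The choice $x=x^*$ forces the coefficients of inactive constraints to vanish. The left-hand side is then zero at $x^*$. It is concave on $x^*+X_{j-1}$, because the functions $h_a$ with $a\in J_{j-1}$ are affine there. So the functionals nonnegative on $S^{j-1}$ are exactly the members of $C_j$.

Every member of $C_j$ vanishes on $S^j$. By summation, $C_j$ contains a vector $\lambda^j$ that is positive on $J_j\setminus J_{j-1}$. By the definition of the spaces $E_a$, its zero set in $S^{j-1}$ is exactly $S^j$.

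Hence $(\lambda^1,\lambda^2,\dots)$ is a reducing sequence with the sets $S^j$. By induction, every reducing sequence $f$ satisfies $f_j\in C_j$ and $S_j(f)\supset S^j$, as long as $S^{j-1}\neq\emptyset$. This identifies $s$, and it shows that $R_j$ is the projection of $\operatorname{span}C_j$ to $R^O$.

The existence of $\lambda^j$ also shows that $\operatorname{span}C_j$ consists of all linear relations among the restrictions of the $g_a$, $a\in J_j$, to $X_{j-1}$. This space has dimension $|J_j|-\operatorname{rk}_j(J_j)$. The kernel of its projection to $R^O$ has dimension $|J_j\setminus O|-\operatorname{rk}_j(J_j\setminus O)$. Subtraction gives (3.2).

Finally, $s$ is finite because $Y\times Z$ has finite dimension. If $J_j=J_{j-1}$, all later steps repeat. So the sets increase strictly up to $J_s$, and $s\le n+m$. □

**Corollary 3.1.** Fix a bound on the degree. For concave polynomial programs on $R^d$ with rational coefficients, the defect of a given rational Pareto maximal solution can be computed in polynomial time.

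*Proof.* A concave function on $R^d$ that is affine on one line is affine, with the same slope, on every parallel line. Hence $v\in E_a$ exactly when the polynomial $\langle\nabla h_a(\cdot),v\rangle$ is constant. This is a rational linear system in $v$, and each $X_j$ is given by a collection of these systems. There are at most $n+m$ steps. Each requires two rank computations and at most $n+m$ linear programs of polynomial size. □

In the following examples the solution is the origin, and Slater's condition holds.

**Example 3.1.** Let $G(x)=x_1-x_2^2$ on $R^2$. For each objective below, Theorem 3.2 gives $s=3$.

| $F$ | $(r_1,r_2,r_3)$ | defect |
|---|---|---|
| $(-x_1^2,\ x_2)$ | $(1,1,2)$ | $1$ |
| $(-x_1^2,\ x_2,\ x_2)$ | $(1,1,3)$ | $1$ |
| $(-x_1^2,\ -x_1^2,\ x_2)$ | $(2,2,3)$ | $0$ |

In the last case $L=(0,1,0)^T$ is a multiplier. The three programs have the same Pareto maximal solutions, yet repeating the first objective restores duality and repeating the second does not. The second row also shows that the intermediate inequalities in (2.4) cannot be omitted.

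**Example 3.2.** Let $F(x)=(-x_1-x_2^2,\ x_1+x_2)$ and $G(x)=x_1$. Suppose that $L=(l_1,l_2)^T$ is a multiplier. If $l_1\ne1$, the components of $F+LG$ have independent gradients at the origin and can be increased together. So $l_1=1$, and the line $x_2=0$ then forces $l_2=-1$. Substitution in (2.1) shows that $(1,-1)^T$ is indeed a multiplier. Thus (2.4) holds although no multiplier is nonnegative.

**Example 3.3.** Let $n\ge2$, and let $L_0$ be any nonnegative $n\times m$ matrix. For $x\in R^{n-1}$ and $u\in R^m$ put
$$\varphi(x)=(-x_1^2,\ x_1-x_2^2,\ \dots,\ x_{n-2}-x_{n-1}^2,\ x_{n-1}),\qquad F=\varphi(x)-L_0u,\qquad G=u.$$
Since $\varphi(x)\in Y_+$ forces $x=0$, the matrix $L_0$ is a multiplier.

It is the only one. If $L\ne L_0$, choose $u$ such that the first nonzero coordinate of $(L-L_0)u$, say the $k$-th, is positive. Put $x_i=0$ for $i<k$ and $x_i=t^{2/3}$ for $i\ge k$. For small $t>0$ the vector $\varphi(x)+t(L-L_0)u$ dominates $0$.

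**Remark 3.1.** In [21] the multipliers may be restricted to any family satisfying the factorization conditions (C) and (C′), for instance the nonnegative matrices with equal rows. This loses nothing at proper maximal solutions. By Example 3.3, at general Pareto maximal solutions not a single nonnegative matrix can be omitted.
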